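# Only Two Resource Laws Avoid the Generalized Hopf Bifurcation in Two-strategy Eco-evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-strategy replicator equation is coupled to a harvested resource, with payoffs affine in the resource level and harvest proportional to it. We ask which intrinsic growth laws of the resource allow a generalized Hopf bifurcation. Fix the harvest efforts, the time-scale ratio and an interval of possible equilibrium resource levels. We prove that every smooth law admits this bifurcation for suitable payoffs, and hence two coexisting limit cycles, unless on that interval it is of the self-renewing (logistic) or the externally supplied (affine) type. For these two types every degenerate Hopf point is a center. For close efforts and a decreasing per-capita growth rate with nonzero Schwarzian derivative, the sign of that derivative decides which cycle is stable. When the resource is both self-renewing and externally supplied, at most three limit cycles bifurcate from a Hopf point, and three can. Finally, polynomial laws of degree at most $n$ arbitrarily close to the logistic law can produce $n-2$ limit cycles.

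## I. Introduction

Consumer-resource models [1] need a law for the growth of the unexploited resource. Two choices dominate: logistic growth for biotic resources, and constant supply with linear decay for abiotic ones. The choice affects the diversity and stability of model ecosystems [2], [3]. The same laws appear in eco-evolutionary games, where replicator dynamics [4] are coupled to an environment that changes the payoffs.

Such games were introduced by Weitz et al. [5]. Tilman, Plotkin and Akçay [6] gave the resource intrinsic dynamics and observed limit cycles. Cycles have also been obtained from mutation [7], from nonlinear imitation [8], and with efforts exceeding the renewal rate [9]. The work closest to ours is that of Gong and Cao [10], who compared the two standard laws at selected parameter values. Using a numerically evaluated second Lyapunov coefficient, they reported a generalized Hopf bifurcation for the self-renewing resource. They found none for the externally supplied one.

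Their comparison raises a question that seems not to have been asked: *which property of the growth law is responsible for the generalized Hopf bifurcation?* We treat the law as the unknown and answer this for all smooth laws. The two laws of [10] turn out to lie on the same side of the dividing line, and they are alone there. Neither admits the bifurcation; in particular, the point located in [10] is exactly a center. Every other law admits it.

We then study what happens beyond these two laws. For close efforts, the Schwarzian derivative of the per-capita growth rate governs the type of the bifurcation. For the sum of the two standard laws, which is used in consumer-resource theory [3], the largest number of cycles born from a Hopf point is exactly three. For small polynomial corrections of the logistic law, the number of cycles is unbounded as the degree grows. Our upper bounds concern cycles near an equilibrium, and we do not bound the total number of cycles.

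The proofs rest on a change of variable that gives the system a Liénard-type form for every law. After that we use established ideas: the symmetry criterion of Cherkas [11], as developed by Christopher and Lynch [12], Bautin's division argument [13], and Christopher's use of Lüroth's theorem in center problems [14].

Section II sets up the model, and Section III computes its Lyapunov coefficients. Section IV contains the classification, the analysis of the mixed resource and exact examples. Section V treats perturbations of the logistic law, and Section VI concludes.

## II. Problem Setup

### A. Fast-slow eco-evolutionary systems

Let $x$ be the frequency of the first of two strategies, $\mathbf x=(x,1-x)^T$, and let $m>0$ be the resource level. The model of [10] is

$$
\begin{aligned}
\epsilon\dot x&=x(1-x)\big[(A(m)\mathbf x)_1-(A(m)\mathbf x)_2\big],\\
\dot m&=f(m)-qm\big(e_1x+e_2(1-x)\big).
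\end{aligned}\tag{1}
$$

Here $\epsilon,q>0$, the harvest efforts satisfy $0<e_1<e_2$, and the entries of the payoff matrix $A(m)$ are arbitrary affine functions of $m$.

### B. General Resource Dynamics

We allow any $C^\infty$ growth law $f$. A *window* is a nonempty open interval $I\subset(0,\infty)$ on which $qe_1<f(m)/m<qe_2$. The resource level of every interior equilibrium lies in a window. We call $f$ *classical* on $I$ if, for some real $\alpha,\beta$,

$$
f(m)=\alpha m+\beta m^2\ \text{ on } I\qquad\text{or}\qquad f(m)=\alpha m+\beta\ \text{ on } I.\tag{2}
$$

These families contain the self-renewing law $m(1-m/\kappa)$ and the externally supplied law $K-wm$, respectively.

### C. Normalized Model

Put

$$
\delta=q(e_2-e_1),\qquad \xi(m)=\frac{qe_2-f(m)/m}{\delta},\qquad
g_0=\frac{A_{11}-A_{21}}{\epsilon\delta},\qquad g_1=\frac{A_{12}-A_{22}}{\epsilon\delta}.
$$

After a constant rescaling of time, (1) becomes

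$$
\Sigma_f:\quad \dot x=x(1-x)\big(xg_0(m)+(1-x)g_1(m)\big),\qquad \dot m=m\big(x-\xi(m)\big).\tag{3}
$$

For each fixed $\epsilon$, the *payoffs* $g_0,g_1$ range over all affine functions. On a window $0<\xi<1$, and $f$ is classical exactly when $\xi$ is affine in $m$ or in $1/m$. Primes denote derivatives in $m$.

A *Hopf point* is an interior equilibrium with zero trace and positive determinant. It is *degenerate* if its first Lyapunov coefficient $\ell_1$ vanishes. A degenerate Hopf point is *regular* if, as functions of the payoffs, both the trace and the restriction of $\ell_1$ to the zero-trace set have nonzero differential. A *generalized Hopf point* is a regular degenerate Hopf point whose second Lyapunov coefficient $\ell_2$ is nonzero.

Near a generalized Hopf point, an open set of payoffs gives two nested hyperbolic limit cycles of opposite stability [15, §8.3]. The outer cycle and the equilibrium are both stable if $\ell_2<0$, and both unstable if $\ell_2>0$.

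The *cyclicity* of a Hopf point is the largest number of limit cycles that can converge to it as the parameters converge to their given values.

## III. Preparatory Analysis

For $i=0,1$ define

$$
\xi_i=\xi-i,\qquad W=m\xi',\qquad P_i=\xi_ig_i-W,\qquad G=P_0-P_1,\qquad M=m\xi(1-\xi).
$$

**Lemma 1.** *Over a window, let $z=\log\frac{x}{1-x}-\log\frac{\xi}{1-\xi}$. Up to a positive change of time, (3) is*

$$
\dot m=M(m)(e^z-1),\qquad \dot z=G(m)+P_0(m)(e^z-1).\tag{4}
$$

*There is a Hopf point over $m^*$ if and only if $P_0(m^*)=P_1(m^*)=0$ and $p_0<p_1$, where $p_i=P_i'(m^*)$.*

*Proof.* With $\Theta=1-\xi+\xi e^z$, one has $x=\xi e^z/\Theta$ and $x-\xi=\xi(1-\xi)(e^z-1)/\Theta$. Hence $\Theta\dot m=M(e^z-1)$ and

$$
\Theta\dot z=\xi e^zg_0+(1-\xi)g_1-W(e^z-1)=P_0e^z-P_1.
$$

At an equilibrium $z=G=0$. There the trace is $P_0$ and the determinant is $-MG'$. ∎

Since $\xi_i\ne0$, the four numbers $P_i(m^*),p_i$ are coordinates on the space of payoffs. Thus every pair $p_0<p_1$ gives exactly one Hopf point over $m^*$.

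The next lemma adapts the criterion of [11], [12]. It holds for any smooth system of the form (4) with $M>0$. Near an equilibrium with $G'(m^*)<0$, define a coordinate $u$ by

$$
u^2/2=-\int_{m^*}^m G/M,\qquad u'(m^*)>0.
$$

Let $\Delta(\varrho)$ be the change of $u$ after one turn starting from $(u,z)=(\varrho,0)$.

**Lemma 2.** *At a Hopf point, let $\sum h_lu^l$ be the Taylor series of $h=-P_0/G$. If $h$ is even in $u$, the point is a center. If $h_l=0$ for all odd $l<2n-1$, then*

$$
\Delta(\varrho)=\mu_nh_{2n-1}\varrho^{2n+1}+O(\varrho^{2n+2}),\qquad \mu_n=\int_0^{2\pi}\cos^{2n}\theta\,\sin^2\theta\,d\theta.\tag{5}
$$

*In particular, $\ell_n$ is then a positive multiple of $h_{2n-1}$.*

*Proof.* Dividing (4) by $-G/u>0$ gives

$$
\dot u=e^z-1,\qquad \dot z=-u+u\,h\,(e^z-1).
$$

For even $h$ this system is reversible under $u\mapsto-u$, so it has a center.

For the second claim, first replace $h$ by its Taylor polynomial $\bar h$ of degree $2n-2$, which is even. In the variables $(u^2/2,z)$, the resulting field divided by $u$ is analytic and transverse to $z=0$. It therefore has a first integral $H$ equal to $u^2/2$ on $z=0$, and $H=(u^2+z^2)/2+\cdots$. Along the original system,

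$$
\dot H=H_z\,u\,(h-\bar h)(e^z-1)=h_{2n-1}u^{2n}z^2+O(|(u,z)|^{2n+3}).
$$

Integration over one turn yields (5). ∎

We now express $\ell_1$ and $\ell_2$ through the growth law. Where $\xi'\neq0$, put

$$
c_i=\frac{\xi'}{\xi_i},\quad t_i=\frac1{c_i},\quad \sigma=\frac{\xi''}{\xi'},\quad S=\sigma'-\frac{\sigma^2}2,\quad
N_i=\xi_i^3\Big(\frac W{\xi_i}\Big)'',\quad \eta_i=\frac\sigma2-\frac{N_i'}{3N_i},
$$

the last being defined where $N_i\ne0$. The numbers $c_0,c_1$ have opposite signs. The function $S$ is the Schwarzian derivative of $\xi$, and so also of the per-capita growth rate $f(m)/m$. The Appendix shows that

$$
\begin{gathered}
N_i=\xi'^2Q(m,t_i),\qquad \eta_i=t_iF(m,t_i),\\
Q(m,t)=2W-t(2W'+\sigma W)+t^2W'',\qquad
F(m,t)=\frac{2WS+t(3\sigma W''-2W''')}{6Q(m,t)}.
\end{gathered}\tag{6}
$$

Note that $F(m,0)=S/6$ and $t_i'=1-\sigma t_i$.

**Lemma 3.** *Consider a Hopf point over $m^*$ with $\xi'(m^*)\ne0$, and evaluate all functions at $m^*$.*

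*(a) It is degenerate if and only if, for some real $\tau$,*

$$
2\xi_i^2X_ip_i=N_i\quad(i=0,1),\qquad\text{where } X_i=\tau+c_i.\tag{7}
$$

*In that case $P_i''=-2\tau p_i$.*

*(b) If it is degenerate and $p_0p_1\ne0$, it is regular.*

*(c) Suppose in addition that each $N_i$ is either nonzero at $m^*$ or identically zero near $m^*$. Then $\ell_2$ has the sign of $p_0p_1\Lambda$, where $\Lambda=X_0\Gamma_0-X_1\Gamma_1$,*

$$
\Gamma_i=\frac S{24}+\frac{\eta_i'}4+\eta_i\Big(\frac{5\tau+2c_0+2c_1}{3}+\frac2{3m}+\frac34(\sigma-\eta_i)-\frac{c_i}2\Big),\tag{8}
$$

*and a term with $N_i\equiv0$ is omitted from $\Lambda$.*

The proof is given in the Appendix.

## IV. Bifurcation and Stability Analyses

### A. Analysis of an arbitrary law

#### 1) Existence of generalized Hopf points

**Theorem 4.** *Fix $\epsilon,q,e_1,e_2$, a smooth law $f$ and a window $I$.*

*(a) If $f$ is classical on $I$, then for all payoffs every degenerate Hopf point over $I$ is a center.*

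*(b) Otherwise, some payoffs give a generalized Hopf point over $I$. Consequently (1) has two nested hyperbolic limit cycles for a nonempty open set of payoffs.*

*Proof.* For (a), either both $P_i$ or both $mP_i$ are polynomials of degree at most two. At a Hopf point they share the root $m^*$, so $h=-P_0/G$ is a quotient of affine functions of $m$. If $h_1=0$, this quotient is constant, and Lemma 2 gives a center.

For (b), assume that no payoffs give a generalized Hopf point over $I$. We first show that every open interval $J\subset I$ on which $\xi'\ne0$ has a subinterval on which $f$ is classical. After shrinking $J$, one of two cases holds.

*Case 1: $N_0N_1$ has no zero on $J$.* Fix $m^*\in J$ and define $p_i(\tau)$ by (7). The function $p_0-p_1$ has a simple pole at $\tau=-c_0$, so it is negative on an open interval of $\tau$. These values give regular degenerate Hopf points, and our assumption forces $\Lambda=0$ at all of them. As $\Lambda$ is a polynomial in $\tau$, all its coefficients vanish, for every $m^*\in J$.

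The coefficient of $\tau^2$ is $\frac53(\eta_0-\eta_1)$, so $\eta_0=\eta_1=:\eta$ on $J$. The coefficient of $\tau$ is then $\frac76(c_0-c_1)\eta$, so $\eta=0$ on $J$. What remains is $(c_0-c_1)S/24$, so $S=0$. By (6), also $3\sigma W''=2W'''$.

Since $S=0$, the function $\xi$ is a Möbius function. If it is not affine, then $\xi'=C(m+\theta)^{-2}$ with $C\ne0$, and

$$
2W'''-3\sigma W''=12C\theta\,(m+\theta)^{-5}.
$$

Hence $\theta=0$ and $\xi$ is affine in $1/m$.

*Case 2: $N_i\equiv0$ on $J$ for some $i$.* Let $l=1-i$. Now $m\xi'/\xi_i$ is affine, so

$$
\xi_i=(-1)^iCm^\alpha e^{\beta m},\qquad C>0,\quad(\alpha,\beta)\ne(0,0).
$$

If $\beta=0$ and $\alpha=\pm1$, then $f$ is classical on $J$. We exclude all other values.

Continue this formula as an entire function of $\log m$. Then $\xi_l$ has a zero $\hat m$, possibly complex, at which $\xi'S\neq0$. For $\beta=0$ the positive zero will do, because $S=(1-\alpha^2)/(2m^2)$. For $\beta\ne0$ and large integers $n$, Rouché's theorem gives a solution of

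$$
\beta m+\alpha\log m+\log C=2\pi\mathrm i n
$$

within distance $\sqrt n$ of $2\pi\mathrm in/\beta$. Along these zeros, $c_i\to\beta$ and $S\to-\beta^2/2$.

By (6), $N_l(\hat m)=2\hat m\,\xi'(\hat m)^3\ne0$. So $N_l$ is not identically zero, and we may assume that it has no zero on $J$. At each point of $J$ take $\tau=-c_i$, determine $p_l$ by (7), and choose $p_i\ne0$ with $p_0<p_1$. Lemma 3 and our assumption give $\Gamma_l|_{\tau=-c_i}=0$ on $J$, and this identity persists under analytic continuation.

As $m\to\hat m$, however, (6) gives $\eta_l\to0$, $\eta_l'\to S/6$ and $c_l\eta_l\to S/6$. Therefore

$$
\Gamma_l\to\frac S{24}+\frac S{24}+\Big(\frac23-\frac12\Big)\frac S6=\frac{S(\hat m)}9\ne0,
$$

a contradiction.

It remains to join the subintervals. A classical law satisfies $|mW'|=|W|$. This identity therefore holds on a dense subset of $\{\xi'\ne0\}$, and trivially in the interior of $\{\xi'=0\}$. By continuity it holds on $I$. By Gronwall's inequality, $W$ is either identically zero or nowhere zero. In the latter case $mW'/W$ is constantly $1$ or constantly $-1$. In every case $f$ is classical on $I$. ∎

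#### 2) Stability of the two cycles

**Theorem 5.** *Let $J\subset(0,\infty)$ be a compact interval on which $(f/m)'<0$ and $S\neq0$. There is $\delta_0>0$ such that the following holds whenever $q(e_2-e_1)<\delta_0$. Degenerate Hopf points exist over every point of $J$ that lies in a window. All of them are generalized Hopf points, and $\ell_2$ has the sign of $S$.*

*Proof.* Here $t_0>0>t_1$, and $t_0-t_1=1/\xi'=O(\delta)$ uniformly on $J$. The functions $F$ and $Q/W$ do not depend on the efforts. Thus $N_0,N_1>0$ for small $\delta$. Existence follows as in Case 1 above, and regularity from (7) and Lemma 3(b).

By (7), $p_i$ has the sign of $X_i$. Since $X_0>X_1$ and $p_0<p_1$, these signs must agree. So $p_0p_1>0$, and either $\tau<-c_0$ or $\tau>-c_1$. In both cases $T=(5\tau+2c_0+2c_1)/3$ has the sign of $\tau$, and

$$
|T|>|\tau|>1/(t_0-t_1).
$$

By (6) and (8), $\Gamma_i=E(m,t_i)+Tt_iF(m,t_i)$, where $E$ is smooth and independent of $\tau$ and of the efforts. Moreover $E(m,0)=S/24+S/24-S/12=0$, so $E=tE_1$ with $E_1$ smooth. Consequently

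$$
X_i\Gamma_i=T\,(1+\tau t_i)\,(F+E_1/T)(m,t_i).
$$

On $[t_1,t_0]$, the $t$-derivative of $(1+\tau t)(F+E_1/T)$ is $\tau(S/6+O(\delta))$. The mean value theorem gives

$$
\Lambda=(t_0-t_1)\,\tau T\,\big(S/6+O(\delta)\big),
$$

uniformly in $m^*$ and $\tau$. Lemma 3(c) completes the proof. ∎

For close efforts, a negative Schwarzian thus produces a stable equilibrium coexisting with a stable cycle. This covers the law $m(1-m^\theta)$ with $\theta>1$, for which $S=(1-\theta^2)/(2m^2)$. For $0<\theta<1$, and for the Gompertz law $-m\log m$, the inner cycle is the stable one.

### B. Analysis of the mixed resource

Adding the two standard laws gives $f(m)=K+\rho m-\gamma m^2$. In the next theorem, cyclicity refers to perturbations of all parameters, including $K,\rho,\gamma$.

**Theorem 6.** *Let $f(m)=K+\rho m-\gamma m^2$ with $K,\gamma>0$ and $\rho\in\mathbb R$.*

*(a) Every Hopf point, whether a focus or a center, has cyclicity at most three.*

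*(b) If $qe_2\le\rho$, the maximum cyclicity over all payoffs is exactly two.*

*(c) For some parameters with $qe_2>\rho$, three hyperbolic limit cycles bifurcate from a Hopf point under a change of the payoffs alone.*

The condition $qe_2>\rho$ says that the heavier effort exceeds the net renewal rate.

*Proof.* We prove (a) and (b) here. Example 2 below proves (c).

*Step 1: a polynomial form.* The equilibrium persists for nearby parameters. Rescale $m$ to place it at $m=1$, which changes $K$ and $\gamma$ but not $\rho$. Put

$$
s=m-1,\qquad j=\gamma/(\gamma+K)\in(0,1),\qquad y_i=1+c_i(1).
$$

Since $\xi'>0$, we have $y_0>1>y_1$. Also

$$
m\xi_i=\xi_i(1)\big(1+y_is+j(y_i-1)s^2\big),\qquad mW=\xi'(1)(1+2js+js^2).\tag{9}
$$

Thus $mP_i$ has degree at most three, and $mM=-(m\xi_0)(m\xi_1)$.

Define $k$ by $mG=G'(1)(s+2ks^2+\cdots)$. Substitute $s=v/(1-kv)$ in (4), and multiply the field by $m(1-kv)^3$. By the choice of $k$, the function $\hat G=(1-kv)^3mG$ is an odd polynomial in $v$ of degree at most three. The system becomes

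$$
\dot v=M(1)D(v)(e^z-1),\qquad
\dot z=\hat G+\big(\pi_1\hat G+\pi_0+\pi_2v^2+\pi_3v^3\big)(e^z-1),\tag{10}
$$

with constants $\pi_l$ and

$$
D(v)=\sum_l D_lv^l=(1-kv)\prod_{i=0,1}\Big(1+X_iv+\big(k^2-ky_i+j(y_i-1)\big)v^2\Big).\tag{11}
$$

Here $X_i=y_i-2k$. At a degenerate Hopf point $2k=1-\tau$, so this agrees with (7).

*Step 2: the return map.* Regard the coefficients of (10) as independent parameters. Then $\Delta$ is analytic in them and in $\varrho$. The trace is $\pi_0$, and for $\pi_0=0$ the coefficient $h_1$ is a positive multiple of $\pi_2$.

For $\pi_0=\pi_2=0$, the function $h=-\pi_1-\pi_3v^3/\hat G$ is even in $v$, and it is constant if $\pi_3=0$. Let $l=1$, or let $l=3$ and $D_1=0$. Integrating $-\hat G/D$ shows that the first possible odd term of $u^2$ is a negative multiple of $D_lv^{l+2}$. Hence the first possible odd term of $v^2$, as a series in $u$, is a positive multiple of $D_lu^{l+2}$. So $h_{l+2}$ is a positive multiple of $\pi_3D_l$.

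Setting $\pi_0,\pi_2,\pi_3$ to zero in turn and applying Lemma 2, we obtain

$$
\Delta=\pi_0\varrho\,\omega_0+\pi_2\varrho^3\omega_1+\pi_3\tilde\Delta,\qquad
\tilde\Delta=D_1\varrho^5\omega_2+\varrho^7\omega_3,\tag{12}
$$

where the second splitting comes from setting $D_1=0$. All $\omega_l$ are analytic. At $\varrho=0$, the functions $\omega_0,\omega_1,\omega_2$ are positive and $\omega_3$ is a positive multiple of $D_3$.

We use Bautin's argument [13]. A sum $\sum_{l=0}^na_l\varrho^{2l+1}\omega_l$ with nonvanishing analytic factors $\omega_l$ either vanishes identically or has at most $n$ small positive zeros, counted with multiplicity and locally uniformly in the parameters. This follows by repeated division, differentiation and Rolle's theorem. So the cyclicity is at most one if $\pi_2\neq0$, at most two if $D_1\neq0$, and at most three if $D_3\ne0$.

*Step 3: at a degenerate Hopf point, $D_1=0$ implies $D_3\neq0$ and $y_0<2$.* Let

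$$
\nu(y)=y^2-3jy+2j=(1-j)y^2+j(y-1)(y-2).
$$

Expanding $mP_i$ with (9) and using $P_i''=-2\tau p_i$ gives

$$
\begin{gathered}
X_ip_i=\xi'(1)\,\nu(y_i),\\
mP_i=p_is\big(1+2ks+j(2k-1)s^2\big)+j(1-j)\xi'(1)y_is^3.
\end{gathered}\tag{13}
$$

For later use, the second identity shows that $\pi_3$ has the sign of $y_0p_1-y_1p_0$.

Suppose $D_1=0$. By (11), this means $X_0+X_1=k$, or equivalently $y_0+y_1=5k$. Then $X_0>0$, since otherwise $k<0$ and $2k\ge y_0>1$. Also $X_1\ne0$, because $\nu(y_1)>0$. With $\Omega=X_0X_1$, equations (11) and (13) give

$$
D_3=(2j-3k)\Omega+\frac k2\,\nu(2k),\qquad
p_0-p_1=\xi'(1)(y_0-y_1)\Big(1-\frac{\nu(2k)}\Omega\Big).\tag{14}
$$

The Hopf condition $p_0<p_1$ is therefore $\nu(2k)/\Omega>1$.

If $X_1>0$, then $0<2k<y_1<1$, $y_0<3k<3/2$ and $0<\Omega\le k^2/4$. For fixed $k$ and $\Omega$, the expression for $D_3$ is affine in $j$. Its values at $j=0$ and $j=1$ are

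$$
k(2k^2-3\Omega)>0\qquad\text{and}\qquad(2-3k)\Omega+k(1-2k)(1-k)>0.
$$

Hence $D_3>0$.

If $X_1<0$, then $\nu(2k)<\Omega<0$. A negative value of $\nu$ requires $j>8/9$ and $1<2k<2$. Furthermore,

$$
(2k-1)(2-2k)\ge-\nu(2k)>-\Omega=(2k-y_1)(y_0-2k)>(2k-1)(y_0-2k).
$$

So $y_0<2$ and $5k<3$. By (14),

$$
D_3/\Omega>2j-\tfrac52k>\tfrac{16}9-\tfrac32>0.
$$

*Step 4: conclusion.* Steps 2 and 3 prove (a). The inequality $y_0<2$ means $\xi'(1)<\xi(1)$, that is, $qe_2>\rho+2K$. So if $qe_2\le\rho$, then $D_1\ne0$ at every degenerate Hopf point, and the cyclicity is at most two. Windows exist because $f/m$ takes all real values, and $f$ is not classical on any of them. By Theorem 4, two is attained. ∎

### C. Exact Illustration

Both examples use the values $q=1$, $e_1=0.2$, $e_2=0.8$ of [10].

**Example 1 (the point of Gong and Cao).** Take $f=m(1-m)$, so that $\xi$ is their normalized resource $r=(5m-1)/3$. Their payoff parameters are $a=0.2$, $b=0.1$, $d=0.4$, and they locate the zero of $\ell_1$ at $(c,\epsilon)\approx(-0.0889,\,0.1429)$. The exact values are $(-4/45,\,1/7)$. They give

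$$
\begin{gathered}
g_0=\tfrac{35}3\big(\tfrac15-\tfrac r9\big),\qquad g_1=\tfrac{35}3\big(\tfrac1{10}-\tfrac r2\big),\\
P_0=-\tfrac1{27}(7r-3)(5r-3),\qquad P_1=\tfrac92P_0.
\end{gathered}\tag{15}
$$

So $r=3/7$ is a Hopf point at which $h$ is constant, and it is a center. The coefficient $\ell_2$, evaluated numerically in [10] as about $4.8\times10^{-5}$, is exactly zero.

An arbitrarily small supply produces the bifurcation described there. With the equilibrium scaled to $m=1$, this center has

$$
\tau=\tfrac{40}9,\qquad y_0=\tfrac{25}9,\qquad y_1=-\tfrac13,\qquad 0<p_0<p_1.
$$

For $f=m(1-m)+K$, keep $m^*$ and $\tau$, and define the payoffs by (7). They tend to (15) as $K\to0$. For small $K>0$ we have $D_1>0$, and $\pi_3>0$ by (13). This is a generalized Hopf point with $\ell_2>0$.

**Example 2 (three cycles).** Take $f=0.015+0.5m-0.015m^2$, so that $\xi=\frac12+\frac1{40}(m-1/m)$. With $s=m-1$, let

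$$
g_0=\tfrac1{10}+\tfrac{53}{300}s,\qquad g_1=-\tfrac1{10}-\tfrac{47}{100}s.
$$

Then

$$
mP_0=\tfrac7{75}s\big(1+\tfrac45s+\tfrac{53}{1120}s^2\big),\qquad
mP_1=\tfrac{23}{100}s\big(1+\tfrac45s-\tfrac{47}{920}s^2\big).
$$

Hence $(x,m)=(1/2,1)$ is a degenerate Hopf point, with $j=1/2$, $y_0=1.1$, $y_1=0.9$ and $\tau=1/5$. Equations (11), (13) and (14) give $D_1=0$, $\pi_3>0$ and $D_3=41/500$.

Along the curve (7) of degenerate Hopf points over $m^*=1$, one has $D_1=(5\tau-1)/2$. Together with regularity, this shows that the payoffs vary $\pi_0,\pi_2,D_1$ independently. Choose

$$
0<-\pi_0\ll\pi_2\ll-D_1\ll1.
$$

Then (12) changes sign three times. Its zeros are simple, because the bound in Step 2 counts multiplicity. The equilibrium is stable and is surrounded by an unstable, a stable and an unstable cycle. This proves Theorem 6(c).

## V. Dynamic Behaviors Near the Logistic Law

Theorem 4 shows that the absence of generalized Hopf points is not robust to changes of the growth law. The next result shows that many cycles can appear under such changes, even when the game is left unchanged.

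**Theorem 7.** *Fix the efforts and the payoff functions $g_0(m),g_1(m)$ of Example 1. For every $n\ge3$, there are polynomial laws of degree at most $n$, with $f(0)=0$ and coefficients arbitrarily close to those of $m(1-m)$, for which (3) has at least $n-2$ hyperbolic limit cycles.*

*Proof.* Let $f=m(1-m)-0.6\lambda m\psi(m)$, where $\psi$ is a polynomial of degree at most $n-1$. Then $\xi=r+\lambda\psi$. Since $\frac92g_0-g_1=\frac{28}3$,

$$
\tfrac92P_0-P_1=\lambda\Psi,\qquad \Psi=\tfrac{28}3\psi-\tfrac72m\psi'.
$$

The map $\psi\mapsto\Psi$ is a bijection of this polynomial space, because $8/3$ is not an integer. Along (4), the function

$$
H=\int_0^z\frac{e^\zeta-1}{9/2-e^\zeta}\,d\zeta+\int_{m^*}^m\frac{P_0}M
$$

satisfies $\dot H=\lambda\Psi\dot m/\big(M(9/2-e^z)\big)$. Its change over one turn is therefore $\lambda\mathcal I_\Psi(\chi)+O(\lambda^2)$, where

$$
\mathcal I_\Psi(\chi)=\oint_{H=\chi}\frac{\Psi\,dm}{M\,(9/2-e^z)}.
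$$

This integral, and everything below, is taken at $\lambda=0$. By the implicit function theorem, each simple zero of $\mathcal I_\Psi$ gives a hyperbolic limit cycle for small $\lambda\neq0$.

We claim that $\mathcal I_\Psi\equiv0$ only if $R=\Psi/P_0$ is constant. Normalize $u$ by $u\,du=P_0\,dm/M$. Green's theorem gives

$$
\mathcal I_\Psi(\chi)=\pm\iint_{H\le\chi}uR\,\frac{e^z}{(9/2-e^z)^2}\,du\,dz.
$$

The domain is symmetric in $u$, and $uR$ is analytic. If the even part of $uR$ were nonzero, it would have constant sign for small $u\ne0$. So $\mathcal I_\Psi\equiv0$ forces $R$ to be even in $u$.

The rational function

$$
Y=r^{-27}(1-r)^6(1+3r)^{56}
$$

is also even in $u$, since $dY/Y=27P_0\,dm/M$. On the Riemann sphere this differential has exactly two zeros, $r=3/7$ and $r=3/5$, both simple.

By Lüroth's theorem, $\mathbb C(R,Y)=\mathbb C(\Phi)$ for a rational function $\Phi$. Being even in $u$, it has a critical point at $3/7$, so $\deg\Phi\ge2$. Write $Y=Y_1\circ\Phi$.

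Suppose that $dY_1/Y_1$ has a zero. Its preimages under $\Phi$ are zeros of $dY/Y$, and none is critical, since a critical preimage would be a zero of order at least three. There are thus at least two preimages, so one of them is $3/7$, a contradiction.

Hence $dY_1/Y_1$ has no zeros and exactly two poles, so $Y_1$ is a power of a Möbius function. The exponent divides both $27$ and $56$. It follows that $R\in\mathbb C(Y)$.

In particular, $R$ cannot have a simple pole at the critical points $3/7$ and $3/5$ of $Y$, so $R$ is a polynomial. Since $Y(0)=Y(\infty)=\infty$, the value $R(\infty)=R(0)$ is finite. Thus $R$ is constant, as claimed.

The analytic functions $\mathcal I_\Psi$ therefore span a space of dimension $n-1$. On an interval where the successive Wronskians of a basis do not vanish, this is an extended Chebyshev space. Some member of it has $n-2$ simple zeros. ∎

## VI. Conclusion

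For two strategies, affine payoffs and proportional harvest, the self-renewing and externally supplied laws are the only smooth laws with no generalized Hopf point over a given window. Results on degenerate Hopf bifurcations obtained with either law therefore need not carry over to nearby laws. Combining the two mechanisms already gives up to three small limit cycles, and small polynomial corrections give arbitrarily many.

We have not determined whether the mixed resource can have more than three limit cycles once large cycles are counted. The corresponding classification for saturating harvest is another direction for further work.

## Appendix

*Proof of (6) and Lemma 3.* Let $L_iy=\xi_i^3(y/\xi_i)''$. Direct differentiation gives

$$
\begin{aligned}
L_iy&=\xi_i^2y''-2\xi_i\xi'y'+(2\xi'^2-\xi_i\xi'')y,\\
(L_iy)'&=\xi_i^2y'''-3\xi_i\xi''y'+(3\xi'\xi''-\xi_i\xi''')y.
\end{aligned}
$$

Taking $y=W$ yields (6). Since $g_i''=0$, we also have $L_iP_i=-N_i$. At a Hopf point, this identity and its first two derivatives read

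$$
\begin{aligned}
P_i''-2c_ip_i&=-N_i/\xi_i^2,\\
P_i'''-3c_i\sigma p_i&=-N_i'/\xi_i^2,\\
P_i''''+2c_iP_i'''-3c_i\sigma P_i''-4c_i(\sigma'+\sigma^2)p_i&=-N_i''/\xi_i^2.
\end{aligned}\tag{16}
$$

(a) By Lemma 2, $\ell_1$ is a positive multiple of

$$
V=P_0''p_1-P_1''p_0=2(c_0-c_1)p_0p_1-p_1N_0/\xi_0^2+p_0N_1/\xi_1^2.
$$

As $(p_0,p_1)\ne(0,0)$, this vanishes exactly when $P_i''=-2\tau p_i$ for a common $\tau$. By (16), that is condition (7).

(b) The trace $P_0(m^*)=P_1(m^*)$ can be varied freely. On the zero-trace set, at a point satisfying (7),

$$
\partial V/\partial p_0=2p_1X_0,\qquad \partial V/\partial p_1=-2p_0X_1.
$$

One of these is nonzero, because $X_0\ne X_1$.

(c) With $s=m-m^*$, write $P_i=p_is(1-\tau s+B_is^2+C_is^3+\cdots)$. Use (7), (16) and $N_i'/N_i=\frac32\sigma-3\eta_i$ to obtain

$$
\begin{aligned}
B_i&=X_i\eta_i-\frac{\tau\sigma}2,\\
C_i&=X_i\Big(\frac S{24}+\frac{\eta_i'}4+\frac34\eta_i(\sigma-\eta_i)-\frac{c_i\eta_i}2\Big)-\frac{\tau(\sigma'+\sigma^2)}6.
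\end{aligned}
$$

If $N_i\equiv0$, then $X_i=0$, and (16) gives the same formulas with the terms containing $X_i$ omitted. Next,

$$
\frac{P_0}{P_1}=\frac{p_0}{p_1}\Big(1+(B_0-B_1)s^2+\big(C_0-C_1+\tau(B_0-B_1)\big)s^3+\cdots\Big).
$$

With $\tilde u=u/u'(m^*)$, the definition of $u$ gives $s^2=\tilde u^2+\frac23(\tau+M'/M)\tilde u^3+\cdots$. The coefficient of $\tilde u^3$ in $P_0/P_1$ is therefore $p_0/p_1$ times

$$
C_0-C_1+\Big(\frac{5\tau}3+\frac{2M'}{3M}\Big)(B_0-B_1).
$$

Since $M'/M=1/m+c_0+c_1$, this expression equals $\Lambda$.

Finally, $h$ is obtained from $P_0/P_1$ by the map $y\mapsto y/(1-y)$, which has positive derivative, and $P_0/P_1$ has no linear term. So $h_3$ has the sign of $p_0p_1\Lambda$, and Lemma 2 completes the proof. ∎
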